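# Maintaining the Star Cover of a Dynamic Random Graph in Near-Optimal Amortized Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present and analyze deterministic algorithms that maintain an exact star cover of a graph under vertex insertions and deletions. The analysis assumes a random graph with at most $n$ vertices, an edge probability $p$ bounded away from 1, and a sequence of updates that is fixed in advance and starts from the empty graph. Aslam, Pelekhov and Rus bounded the expected update time on random graphs by $O(n\log^2 n)$. With $d=\max\{3,np\}$, we obtain expected amortized time $d\log^{O(1)}d$, which is optimal up to the factor $\log^{O(1)}d$. When $p=O(1/n)$ or $p\ge n^{-1/6}$, we obtain the optimal expected time $O(d)$ for every single update. The proofs rest on new bounds for the sensitivity of the greedy independent set taken in order of decreasing degree.

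## 1 Introduction

A document collection that keeps changing needs a clustering that changes with it. Ideally, reorganizing the clusters after a document arrives should cost no more than reading the list of documents similar to it. The star clustering method of Aslam, Pelekhov and Rus [1] makes this goal delicate. It scans the vertices of a similarity graph by decreasing degree and makes each uncovered vertex the center of a cluster. One new document changes the degrees of all its neighbors, and each of these changes can set off a chain of promotions and demotions.

The main result of [1], Theorem 4.3, bounds the expected time of an insertion or deletion in the random graph $G_{n,p}$ by $O(np^2\log^2 n/\log^2\frac1{1-p})$, for $p$ bounded away from 1. This expression is of order $n\log^2n$ for every such $p$, whereas an update involves about $np$ edges. For $p=\Theta(1/n)$, the experiments in [1] suggest roughly constant time per insertion, but no such bound is proved there. Other work has accelerated star clustering by sampling [2] or has changed the clustering criterion [14]. We know of no better bound for maintaining the exact cover.

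The centers form a maximal independent set, and the maintenance of such sets has been studied widely. For a uniformly random vertex order, Censor-Hillel, Haramaty and Karnin [6] show that an update changes the greedy set by $O(1)$ vertices in expectation. Behnezhad et al. [3] and Chechik and Zhang [7] maintain that set in polylogarithmic expected time per edge update. Recent work treats batches of updates [4] and adaptive adversaries [8]. These algorithms are free to choose their independent set, and they do not produce star covers. In a star cover the order is dictated by the graph and moves with it.

In this paper we improve the bound of [1] at every density that it covers. Let $d=\max\{3,np\}$. For a random graph and a fixed update sequence starting from the empty graph, we prove the following expected update times.

| Algorithm | Range | Expected time | Type of bound |
|---|---|---|---|
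| on-line star [1] | $p\le1-\Omega(1)$ | $O(n\log^2n)$ | per update |
| lazy (Theorem 4.4) | $p\le1-\Omega(1)$ | $d\log^{O(1)}d$ | amortized |
| eager (Theorem 4.3) | $p\le1-\Omega(1)$ | $(d+\min\{d^{3/2},n/\sqrt d\})\log^{O(1)}d$ | per update |
| rebuilding (Theorem 4.5) | $n^{-1/6}\le p\le1-\Omega(1)$ | $O(d)$ | per update |

An insertion into a graph with $\Omega(n)$ vertices needs expected time $\Omega(d)$ just to read its input. Our logarithmic factors depend on $d$ alone, so the eager bound is $O(1)$ for $p=O(1/n)$. We thus obtain optimal bounds in both of the regimes singled out in [1], namely constant $p$ and $p=\Theta(1/n)$. All three algorithms are correct on arbitrary graphs, and none needs to know $n$ or $p$.

Our main tool is a stability theorem. For $p\le n^{-1/3}$, a run of $m\le n$ updates disturbs only $\min\{m\sqrt d,\sqrt{mn}\}\log^{O(1)}d$ vertices in expectation. The first term limits the effect of one update. The second shows that the set disturbed by a long run grows sublinearly with its length, and the lazy algorithm exploits this.

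Several ingredients come from earlier work. Our update loop follows the optimized algorithm in the appendix of [1]. Our leaders are the eliminators of [3], and our lazy treatment of edges is related to the flipping game of Kaplan and Solomon [12]. Exposing a graph with given degrees along with a greedy independent set is the approach of [5]. The switchings we use are standard [11, 13]. A supermartingale analysis for random orders appears in [9].

## 2 Star Covers of Random Graphs

In this section we fix the model and collect some elementary estimates.

### 2.1 The model

Write $u\prec v$ ($u$ *precedes* $v$) if $\deg u>\deg v$, or if the degrees are equal and $u$ arrived first. The *star cover* $\mathcal C(G)$ is the output of the off-line algorithm of [1] with this rule for ties. It is the unique independent set such that every vertex outside it has a preceding neighbor inside it. Its members are *centers*, and the other vertices are *satellites*. A cluster consists of a center and its neighbors. To maintain the cover is therefore to maintain the type and the adjacency list of each vertex.

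We write $\Gamma(v)$ for the neighborhood of $v$, and $\deg(W)$ for the sum of the degrees in a set $W$. The *leader* of $v$ is the first center in $\Gamma(v)\cup\{v\}$.

A sequence of updates is fixed in advance and starts from the empty graph. Each update inserts a new vertex or deletes a present one, and at most $n$ vertices are present at any time. Each pair of vertices is adjacent independently with probability $p$, where $0<p\le1-\delta$ for a fixed $\delta>0$. We put $d=\max\{3,np\}$.

Constants depend only on $\delta$. The letter $C$ denotes a sufficiently large constant, and $L$ denotes a quantity of the form $C\log^Cd$. Both may change between occurrences. Logarithms are natural unless a base is shown.

For an update at a vertex $z$, let $G^+$ be the graph with $z$, and let $G^-=G^+-z$. The members of $F=\mathcal C(G^+)\triangle\mathcal C(G^-)$ are the *flips*. Degrees in the analysis of a single update refer to $G^+$ unless stated otherwise.

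### 2.2 Elementary estimates

**Fact 2.1** *For $k\ge C\log(d)/p$, the graph $G_{n,p}$ has an independent set of size $k$ with probability at most $d^{-k}$. Hence $\mathrm E|\mathcal C(G_{n,p})|=O(n\log(d)/d)$.*

**Proof:** The probability is at most $(en/k)^ke^{-pk(k-1)/2}$. □

**Fact 2.2** *For a vertex $z$ of $G_{n,p}$, let $\Lambda_z$ be the maximum of $\deg(W)/|W|$ over connected sets $W\ni z$. Then $\Pr[\Lambda_z>x]\le e^{-x/4}$ for $x\ge Cd$.*

**Proof:** The expected number of $s$-vertex trees containing $z$ is at most $(ed)^s$. Given that a tree is present, the degree sum of its vertices is dominated by $2s+2\,\mathrm{Bin}(sn,p)$. This exceeds $xs$ with probability at most $e^{2ds-(x/2-1)s}$. Now sum over $s$. □

**Fact 2.3** *In a random graph on at most $2n$ vertices, with probability $1-O(n^{-10})$, every set $W$ spans at most $C(p|W|^2+|W|\log d)$ edges.*

**Proof:** Fix $s=|W|$, let $t$ be the stated bound, and put $x=s/(2n)$. The failure probability for this size is at most
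$$(e/x)^s\left(\frac{eps^2}{2t}\right)^t\le(e/x)^s\min\{1/e,dx\}^t.$$
If $x\ge d^{-2}$, this is at most $d^{-Cs/2}$, and $s\log d=\Omega(\log n)$. Otherwise it is at most $x^{Cs/4}$. Now sum over $s$. □

**Fact 2.4** *Let $\xi\sim\mathrm{Bin}(k,p)$, $\nu=kp$ and $1\le\lambda\le\nu/C$. For every $x$,*
$$\Pr[\xi=x]\le C\sqrt{\lambda/\nu}\,\Pr[\xi>x]+e^{-\lambda}.$$

**Proof:** For $x\ge\nu+2\sqrt{\lambda\nu}$, use the Chernoff bound. For $0\le y\le\nu+3\sqrt{\lambda\nu}$,
$$\frac{\Pr[\xi=y+1]}{\Pr[\xi=y]}=\frac{(k-y)p}{(y+1)(1-p)}\ge1-O(\sqrt{\lambda/\nu}).$$
So for smaller $x$, each of the next $\lfloor\sqrt{\nu/\lambda}\rfloor$ values has probability $\Omega(\Pr[\xi=x])$. □

**Fact 2.5** *Every flip $v\ne z$ ends a path $z,x_1,\dots,x_k=v$ in $G^+$ such that $x_2,\dots,x_k$ are flips and $x_2\prec\dots\prec x_k$. In particular, $F\cup\{z\}$ lies in a connected set of size at most $2|F|+1$.*

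**Proof:** This is trivial within distance 2 of $z$. A more distant flip has the same preceding neighbors in both graphs, so one of them is a flip. Use induction along $\prec$. □

The rule for ties is not symmetric in the vertices, and the following device restores symmetry. Let $\mathcal C_v$ be the output of the greedy scan of $G$, in the order of $G$, when $v$ is skipped. It agrees with $\mathcal C(G)$ on the vertices preceding $v$, and it equals $\mathcal C(G)$ if $v$ is a satellite. In $G_{n,p}$, the distribution of $(G,v,\mathcal C_v)$ up to isomorphism does not depend on $v$.

**Lemma 2.6** *Let $B=1+\deg z+\deg\big(\Gamma(z)\cap(\mathcal C(G^+)\cup\mathcal C(G^-))\big)$. Then $\mathrm EB=O(d\log d)$ and $\mathrm EB^2=O(d^4)$.*

**Proof:** We may assume that $G^+$ has exactly $n$ vertices. The second bound follows from $B\le(1+\Lambda_z)^2$. The cover $\mathcal C(G^-)$ is independent of $\Gamma(z)$, so by Facts 2.1 and 2.2 it contributes $p\cdot O(n\log d)$ to $\mathrm EB$.

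In $G^+$ we have $\Gamma(z)\cap\mathcal C(G^+)\subseteq\Gamma(z)\cap\mathcal C_z$. Moreover,
$$\sum_v\deg(\Gamma(v)\cap\mathcal C_v)\le\sum_{c\in\mathcal C(G^+)}\big((\deg c)^2+\deg(\Gamma(c))\big)\le\sum_{c\in\mathcal C(G^+)}2(1+\Lambda_c)^2.$$
By the same two facts, the right side has expectation $O(nd\log d)$. The $n$ terms on the left have equal expectations. □

## 3 The Stability of the Star Cover

In this section we bound the effect of updates on the cover. Dense and sparse graphs require different arguments, and the two ranges meet at $p=n^{-1/3}$.

### 3.1 Dense graphs

In a dense graph, the comparisons that determine the cover are seldom close enough for one update to reverse them.

**Theorem 3.1** *Suppose that $G^+$ has $n$ vertices and $n^{-1/3}\le p\le1-\delta$. Then $\mathrm E|F|\le L/(p\sqrt d)$. The sorted lists of centers of $G^+$ and $G^-$ differ with probability at most $L/(p\sqrt d)$.*

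**Proof:** Assume that $n$ is large, and put $K=C\log(n)/p$ and $\gamma=C\sqrt{\log(n)/d}$. Let $H$ be either of the two graphs, with its own degrees. Fix $v$, and let $\lambda_v$ be the largest degree of a neighbor of $v$ in $\mathcal C_v$, or $-\infty$ if there is none. Then $v$ is a center if $\deg v>\lambda_v$, and only if $\deg v\ge\lambda_v$.

Call $w\ne v$ *free* if it has a neighbor $c\in\mathcal C_v$ with $\deg_Hc\ge\deg_{H-v}w+2$. Adding or removing edges between $v$ and free vertices leaves each free vertex with a preceding neighbor in $\mathcal C_v$. It therefore preserves $\mathcal C_v$, the degrees of its members, $\lambda_v$, and the set of free vertices. These changes partition all graphs into classes. Conditional on a class with $k$ free vertices, $\deg v$ is a constant plus $\mathrm{Bin}(k,p)$.

We claim that $|\mathcal C_v|\le K$ and $k\ge n/2$ with probability $1-O(n^{-10})$. The first bound is Fact 2.1. For the second, fix a vertex $c$ and condition on $\Gamma(c)$ and the edges inside it. Except with negligible probability, $|\Gamma(c)|\le2d$ and at least $\delta n/2$ other vertices lie outside $\Gamma(c)$. The degrees of the neighbors of $c$ are then independent shifted binomials with point probabilities $O(\gamma)$. By Chernoff and union bounds, no vertex has more than $O(\gamma d)$ neighbors of any one degree. A vertex $w\notin\mathcal C_v\cup\{v\}$ that is not free has a neighbor in $\mathcal C_v$ of degree $\deg w$ or $\deg w+1$. There are only $O(K\gamma d)=o(n)$ such vertices, and the claim follows.

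Within each class satisfying the claim, Fact 2.4 gives
$$\Pr[\deg v=x]\le\gamma\Pr[\deg v>x]+n^{-10}\quad\text{for all }x.\tag{1}$$
Taking $x=\lambda_v$ and averaging gives $\Pr[\deg v\ge\lambda_v]\le2\Pr[v\in\mathcal C(H)]+O(n^{-10})$. The left side does not depend on $v$, so it is $O(K/n)$. In particular, $z$ is a center of $G^+$ with probability $O(K/n)$.

Now take $H=G^-$. Call $v$ *critical* if $\deg v\in\{\lambda_v-1,\lambda_v\}$. Call it *tight* if $\deg v\ge\lambda_v-1$ and some member of $\mathcal C_v$ has degree $\deg v$ or $\deg v+1$. By (1), these events have probabilities $O(\gamma K/n)$ and $O(\gamma K^2/n)$. Both are independent of $\Gamma(z)$.

Suppose that $z$ is not a center and has no critical neighbor. Then every satellite of $G^-$ still follows its leader in $G^+$, so $F=\emptyset$. If $z$ also has no tight neighbor, then no center overtakes another. Thus $\Pr[F\ne\emptyset]=O(K/n+p\gamma K)\le L/\sqrt d$, and the sorted lists differ with probability $O(K/n+p\gamma K^2)\le L/(p\sqrt d)$. Finally, $|F|\le2K$ except with probability $O(n^{-10})$. □

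### 3.2 Sparse graphs

In a sparse graph we must follow the chains of flips. A *window* $I$ is a run of $m\ge1$ consecutive updates, together with its $m+1$ graphs. Let $Z$ be the set of vertices inserted or deleted in $I$, and let $V$ be the set of vertices present throughout.

An *anchor* is a vertex of $V$ that is a center throughout $I$ and whose order relative to each of its neighbors never changes. The *disturbed set* $A(I)$ consists of $Z$ and every vertex of $V$ whose leader, at some time in $I$, is not an anchor. It contains all flips.

**Theorem 3.2** *Let $p\le n^{-1/3}$, let $I$ be a window of $m\le n$ updates, and put $\mu=\min\{m\sqrt d,\sqrt{mn}\}$. Then*
$$\mathrm E|A(I)|\le L\mu\qquad\text{and}\qquad\mathrm E|A(I)|^2\le L(\mu^2+d\mu).$$

The idea is to run one greedy scan for the whole window. It accepts the vertices that are certain to be anchors and sets the doubtful ones aside. Doubt spreads at an exponential rate, but the set of uncovered vertices shrinks at almost the same rate.

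**Proof:** Write $A=A(I)$ and $N=|V|$.

**Step 1: Reductions.** If $m\ge N/\log^6d$, then $|A|\le N+m\le L\mu$. We assume otherwise.

Suppose that $Np\le d_0$, where $d_0$ is a large constant. For one update, let $R$ be the least integer $\ge2$ such that all flips are within distance $R$ of $z$. If $R\ge r\ge3$, then shortcutting and truncating a path from Fact 2.5 gives an *induced* path $z,x_1,\dots,x_r$ with $x_2\prec\dots\prec x_r$. Fix $x_1$, $x_r$, the set $\{x_2,\dots,x_{r-1}\}$, and the edges to vertices off the path. These determine the degrees of $x_2,\dots,x_{r-1}$, so only one ordering of this set can qualify. Hence $\Pr[R\ge r]\le(2d_0)^r/(r-2)!$.

The size of the ball of radius $r$ about $z$ has fourth moment at most $C^r$, by domination with a branching process and Minkowski's inequality. By Cauchy–Schwarz, the size of the ball of radius $R+1$ has second moment $O(1)$. A leader that is not an anchor is, in some update, the updated vertex, a flip, or within distance 2 of the updated vertex. So $A$ lies in the union of $m$ such balls, and $\mathrm E|A|^2=O(m^2)$.

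We may now assume that $Np>d_0$. The claimed bounds increase with $n$, so we replace $n$ by $N$. Thus $d=Np$ is large, $p\le N^{-1/3}$ and $m\le N/\log^6d$. Put $\varepsilon=1/\log d$.

To handle both moments together, let $\varphi(x)=x(x+d)$. For nonnegative random variables, write $W\preceq W'$ if $\mathrm E\varphi(W)\le L\,\mathrm E\varphi(W'+1)$. This relation is transitive. It is preserved by sums of $O(\log d)$ terms and by averaging over a conditioning. By Jensen's inequality, it suffices to prove that $|A|\preceq\mu$.

For indicators $J_j$ and weights $0\le w_j\le Ld$, we have $\sum w_jJ_j\preceq\sum w_jq_j$ in either of two situations:

- **(T1)** The $w_j$ and $q_j$ are constants, $\mathrm EJ_j\le q_j$, and $\mathrm EJ_jJ_k\le q_jq_k$ for $j\ne k$.
- **(T2)** The $J_j$ are revealed in sequence, $w_j$ and $q_j$ are determined by the past, and $\mathrm E[J_j\mid\text{past}]\le q_j$.

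For (T1), expand the square. For (T2), the associated martingale has variance at most $Ld\,\mathrm E\sum w_jq_j$.

**Step 2: Degrees and levels.** Let $H$ be the graph on $V$. For $v\in V\cup Z$, let $d_v$ be the number of its neighbors in $V$. Put $\hat d_v=\max\{d_v,d\}$ and $\mathrm{vol}(W)=\sum_{v\in W}\hat d_v$. A vertex of $V$ is *ordinary* if $|d_v-d|\le\varepsilon d$, and *outlying* if $|d_v-d|>\varepsilon d/2$. Define
$$h(x)=1+d\Pr[\mathrm{Bin}(N-1,p)\ge x],\qquad\gamma=C\sqrt{\log(d)/d},\qquad\eta=C(\sqrt{pm\log d}+\log d).$$
Fact 2.4 with $\lambda=2\log d$ gives $h(x)\le(1+\gamma)h(x+1)$. Since $\eta\gamma=O(\varepsilon^2)$, the function $h$ changes by a factor less than 2 over a distance of $2\eta$. The *level* of $v$ is $\ell(v)=\lfloor\log_2h(d_v)\rfloor$. There are $O(\log d)$ levels, and high degrees have low levels.

With probability $1-O(N^{-10})$, the degree sequence of $H$ has the following properties.

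- **(D1)** The maximum degree $\Delta$ is at most $2d+\log^2N$, and $\sum_{v\text{ outlying}}\hat d_v^3\le Nd^{-10}$.
- **(D2)** For $1\le2^i\le1+d$, there are $O(2^i/p)$ vertices of level at most $i$. If also $i\ge1$, there are $\Omega(2^i/p)$ vertices of level less than $i$.
- **(D3)** For every integer $x$, there are $O(\eta\gamma h(x)/p)$ vertices with $|d_v-x|\le2\eta$.

To see this, we use Finner's inequality [10]. If each $f_v\ge0$ depends only on the pairs at $v$, then $\mathrm E\prod_vf_v\le\prod_v(\mathrm Ef_v^2)^{1/2}$. Consequently, Chernoff bounds hold for sums of functions of single degrees, with half the usual exponent.

The bounds in (D2) and (D3) hold in expectation by the properties of $h$. They hold with the stated probability because $1/p\ge N^{1/3}$ and $\eta\gamma/p\ge N(\log(d)/d)^{3/2}=\Omega(\log^{3/2}N)$. The bound on $\Delta$ follows from a union bound. So does the absence of outlying vertices when $d\ge\log^4N$. For smaller $d$, the sum in (D1) has mean at most $Nd^{-10}/2$. After truncation at the bound on $\Delta$ its terms are polylogarithmic in $N$, so the Chernoff bound applies again.

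Since $|A|\le2N$, we may fix a degree sequence satisfying (D1)–(D3). Then $H$ is uniform among the graphs with these degrees. The degree sum is $M=(1+O(\varepsilon))Nd$, and $\Delta^2=O(\varepsilon M)$.

Next consider the pairs meeting $Z$, which are independent of $H$. Let $Z_\tau$ be the part of $Z$ present at time $\tau$. Call $v\in V\cup Z$ *wild* if $\big||\Gamma(v)\cap Z_\tau|-p|Z_\tau|\big|>\eta$ for some $\tau$. Call $v\in V$ *restless* if it has a neighbor in $Z$.

Put $\pi=\min\{1,pm\}$. A vertex is restless with probability at most $\pi$, and wild with probability at most $\pi d^{-10}$. For $pm\ge1$, the latter follows from Bernstein's maximal inequality, applied separately to arrivals and departures. For $pm<1$, it holds because a wild vertex has more than $\eta$ neighbors in $Z$.

We condition on all pairs meeting $Z$ until Step 7, and make the following definitions.

- The level of each wild $z\in Z$ is reset to 0.
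- $U_0$ is the set of vertices of $V$ that are wild, or both restless and outlying.
- Two vertices $u,v\in V\setminus U_0$ are *partners* if $|d_u-d_v|\le2\eta$ and at least one is restless.
- A vertex $v\in V\setminus U_0$ is *threatened* if it has a neighbor $z\in Z$ with $\ell(z)\le\ell(v)+1$.

Partners are ordinary, since $2\eta\le\varepsilon d/2$. So are all restless vertices outside $U_0$. Two vertices of $V\setminus U_0$ that are not partners keep their order in $H$ throughout the window. Two non-wild vertices of $V\cup Z$ whose levels differ by at least 2 are always ordered by level.

**Step 3: The scan.** We expose $H$ by *testing* pairs for adjacency, one at a time. Start with $S=\emptyset$, $U=U_0$ and $X=V\setminus U_0$. A *round* selects the first vertex $c$ of $X$ in the order of $H$, and its level is $\ell(c)$. It tests the pairs from $c$ to $U$ and to the partners of $c$, and then proceeds as follows.

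- If one of these pairs is an edge, or if $c$ is threatened, move $c$ and its adjacent partners in $X$ from $X$ to $U$.
- Otherwise, test all remaining pairs at $c$, move $c$ from $X$ to $S$, and *discard* its neighbors from $X$.

Let $a$ be the number of ordinary vertices in $S$. The scan stops when $X=\emptyset$, or $\mathrm{vol}(U)\ge N$, or $a\ge3\log(d)/p$. Between rounds, no tested edge meets $X$.

Put $u_0=\mathrm{vol}(U_0)$. If $u_0\ge N$, then $|A|\le m+u_0$, and inequality (5) below holds at once. We therefore assume that $u_0<N$ until that point.

*Every $c\in S$ is an anchor.* None of its neighbors is wild, in $U_0$, or a partner, and its neighbors in $Z$ have level at least $\ell(c)+2$. Its order relative to each neighbor is therefore constant. Each preceding neighbor left $X$ earlier without entering $S$ or $U$, and so was discarded. By induction, that neighbor is adjacent to an anchor and is never a center.

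We claim that, conditional on the tests made so far, an untested pair $uv$ satisfies
$$\Pr[uv\in H]\le(1+O(\varepsilon))\frac{\hat d_u\hat d_v}{Nd}.\tag{2}$$
If $u$ and $v$ are ordinary and meet no tested edge, we claim also that
$$\Pr[uv\in H]\ge(1-O(\varepsilon))p.\tag{3}$$
The claims apply between rounds. They apply within a round as long as the tests beyond $U$ and the partners involve only ordinary vertices, at most $\varepsilon N$ in number. They also apply after the scan, even following one further test.

At these times $\mathrm{vol}(S\cup U\cup\{c\})=O(N\log d+d^2)=O(\varepsilon M)$, so there are $O(\varepsilon M)$ tested edges. By (D3), for each $x\notin S$ the vertices tested against $x$ have volume $O(\varepsilon M)$. Hence, for any $x,y\notin S$, there are $(1-O(\varepsilon))M$ oriented untested edges $x'y'$ that avoid $\{u,v,x,y\}$ and for which $xx'$ and $yy'$ are untested non-edges.

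For (2), take a graph containing $uv$ and let $(x,y)=(u,v)$. Replace $uv,x'y'$ by $ux',vy'$. This preserves the degrees and the test results, and each resulting graph arises in at most $d_ud_v$ ways. For (3), take a graph without $uv$ and choose edges $ux$ and $vy$ in $d_ud_v$ ways. These edges are untested, so $x,y\notin S$. Replace $ux,vy,x'y'$ by $uv,xx',yy'$. Each resulting graph arises in at most $M^2$ ways. Double counting, together with $p\le\varepsilon$, proves both claims.

**Step 4: The pace of the scan.** Fix $a'\le\lceil3\log(d)/p\rceil$ and a set $T$ of at most $\varepsilon N$ ordinary vertices. We first show that
$$\Pr[a\text{ reaches }a'\text{ with }T\subseteq X]\le\rho^{|T|},\qquad\text{where }\rho=Ce^{-pa'}.\tag{4}$$
The order in which a round tests its remaining pairs is immaterial, so let it test the pairs to $T$ first. Consider the tests of pairs $cv$ with $c$ ordinary and $v\in T$, made while no tested edge meets $c$ or $v$. The event in (4) requires that at least $a'|T|$ such tests occur and that the first $a'|T|$ all fail. Now (3) gives (4), because $\varepsilon pa'=O(1)$.

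Let $W$ be any fixed set of ordinary vertices, and put $t=\lceil1/p\rceil$. Apply (4) and Markov's inequality to the number of $t$-subsets of $W\cap X$. Except with probability $2^{-t}$, we get $|W\cap X|=O(|W|e^{-pa'}+1/p)$ once $a\ge a'$.

Take $W$ to be the ordinary vertices of level at most $i$, and let $a'=\lceil i\log(2)/p\rceil$. By (D2), only $O(1/p)$ of them remain. Thus $e^{pa}=O(2^i)$ through the end of every round of level at most $i$. In particular $e^{pa}=O(d)$, and the third stopping rule is never used. Taking $W$ to be all ordinary vertices and using (D1), we also get $\mathrm{vol}(X)=O(Nde^{-pa})$ between rounds.

For a bound in the other direction, let $i$ be a level with $2^i\ge\log^3d$, and put $a'=\lfloor\log(2^i/\log^3d)/p\rfloor$. Fix a set $W$ of ordinary vertices of level less than $i$, with $|W|=\Theta(\varepsilon2^i/p)$ and $|W|\le\varepsilon N$. Among the remaining pairs of each round, test those to $W$ first. By (2), the edges between $W$ and the first $a'$ ordinary members of $S$ are dominated by independent trials of probability $(1+O(\varepsilon))p$. Except with probability $e^{-\Omega(1/p)}$, at least $\Omega(\log^2(d)/p)$ vertices of $W$ meet none of these edges.

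At the start of any round, only $O(\log(d)/p)$ vertices are in $S\cup U$ or have been discarded by non-ordinary vertices. So $W\cap X\ne\emptyset$ if $a\le a'$, and a round of level at least $i$ must start with $a>a'$.

Let $X_i$ be the set $X$ at the start of the first round of level at least $i$, or $\emptyset$ if there is no such round. Let $\mathcal G$ be the event that:

- $2^i/L\le e^{pa}\le C2^i$ at the start and the end of every round of level $i$; and
- $\mathrm{vol}(X_i)\le LNd\,2^{-i}$ for every $i$.

We have shown that $\mathcal G$ fails with probability at most $N^{O(1)}e^{-\Omega(N^{1/3})}$. All variables below are bounded by $N^{O(1)}$, so its failure does not affect the relation $\preceq$. By (4), a set $T$ of one or two ordinary vertices satisfies
$$\Pr[\mathcal G\text{ and }T\subseteq X_i]\le(L2^{-i})^{|T|}.\tag{4′}$$

**Step 5: The growth of $U$.** Let $c_k$ be the vertex selected in round $k$, and let $u_k$ be $\mathrm{vol}(U)$ after that round. Let $r_k$ be the number of partners adjacent to $c_k$, plus 1 if $c_k$ is threatened. Let $J_k$ indicate that $c_k$ has a neighbor in $U$ at the start of the round, and let $q_k$ be its conditional expectation at that time. Then
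$$u_k\le u_{k-1}+\hat d_{c_k}J_k+4dr_k.$$
By (2), $\hat d_{c_k}q_k\le\beta_ku_{k-1}$, where $\beta_k=(1+C\varepsilon)\hat d_{c_k}^2/(Nd)$. Define
$$\Pi_k=\prod_{j\le k}(1+\beta_j),\qquad Y_k=u_0+\sum_{j\le k}\frac{4dr_j}{\Pi_j}+\sum_{j\le k}\frac{\hat d_{c_j}(J_j-q_j)}{\Pi_j}.$$
Induction gives $u_k/\Pi_k\le Y_k$. Both $c_k$ and $\Pi_k$ are known before round $k$. So the last sum is a martingale, and $Y_k$ is a nonnegative submartingale. Let $Y$ be its final value.

An ordinary $c_k$ has $\beta_k=(1+O(\varepsilon))p$, and at most $1+1/p$ rounds add to $U$. Together with (D1), this gives $\Pi_k=\Theta(e^{pa})$ and $\sum_k\hat d_{c_k}\beta_k\le Ld$. The variance of the martingale is therefore at most
$$\mathrm E\sum_k\hat d_{c_k}\beta_kY_{k-1}\le\mathrm E\Big[Y\sum_k\hat d_{c_k}\beta_k\Big]\le Ld\,\mathrm EY.$$
It follows that $Y\preceq u_0+\sum_k4dr_k/\Pi_k$. On $\mathcal G$ we have $\Pi_k\ge2^{\ell(c_k)}/L$. By the convexity of $\varphi$, every stopping time $\kappa$ of the scan satisfies
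$$Y_\kappa\preceq u_0+\Sigma,\qquad\text{where }\Sigma=\sum_kd\,2^{-\ell(c_k)}r_k.$$

Let $n_c$ be the number of partners of $c$, and put
$$w_c=d\,2^{-\ell(c)}\big(pn_c+\mathbf 1[c\text{ is threatened}]\big).$$
By (D3), $w_c=O(d)$, and $w_c=0$ unless $c$ is ordinary. Each partner edge counted in $r_k$ is first tested in round $k$, so (2) and (T2) give $\Sigma\preceq\sum_kw_{c_k}$. A selected vertex of level $i$ belongs to $X_i$. Applying (4′) and (T1) to each level gives
$$\Sigma\preceq\sum_{c\in V\setminus U_0}2^{-\ell(c)}w_c.$$

**Step 6: Counting disturbed vertices.** We work on $\mathcal G$. No member of $S$ is disturbed. At the end of the scan $|U|\le\mathrm{vol}(U)/d=O(Y)$, since $\Pi_k=O(d)$. If the scan stops with $\mathrm{vol}(U)\ge N$ after a round of level $j$, we count all of $X_{j-1}$. Its size is at most $LN2^{-j}\le LY$.

Any other disturbed vertex $v\in V$ was discarded by an anchor $c$ of some level $i$, where all vertices of level at most $i+1$ left $X$ during the scan. In particular $v\in X_i$. Let $U^{i+1}$ be the set $U$ after the last round of level at most $i+1$.

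At some time, $v$ has a leader $w$ that is not an anchor and precedes $c$. So $w\in U_0$ or $\ell(w)\le i+1$. Also, $w$ was neither discarded nor placed in $S$. Hence $v$ has a neighbor in $U^{i+1}$, or a neighbor in $Z$ of level at most $i+1$. There are three kinds of edges to count.

*Tested edges to $U$.* Since $v$ was discarded, such an edge was found in a partner test. There are at most $\sum_kr_k\le2\Sigma$ of these.

*Untested edges between $X_i$ and $U^{i+1}$.* Condition on the whole scan. By (2) and (T1), their number is $\preceq2\,\mathrm{vol}(U^{i+1})\,\mathrm{vol}(X_i)/(Nd)$. This is at most $L2^{-i}\mathrm{vol}(U^{i+1})\le LY_\kappa$, where $\kappa$ is the number of rounds of level at most $i+1$. The number $\kappa$ is a stopping time, because the next selected vertex is always known.

*Edges to $Z$.* Vertices of $X_i$ with a neighbor in $Z$ are ordinary. By (4′) and (T1), their total contribution is
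$$\preceq\sum_i2^{-i}\sum_{z\in Z:\ \ell(z)\le i+1}d_z=O(\Psi),\qquad\text{where }\Psi=\sum_{z\in Z}d_z2^{-\ell(z)}.$$

Combining these counts with Step 5, we obtain
$$|A|\preceq m+u_0+\Psi+\sum_{c\in V\setminus U_0}2^{-\ell(c)}w_c.\tag{5}$$

**Step 7: Averaging over the pairs meeting $Z$.** The events $v\in U_0$ are independent. By (D1), the mean and variance of $u_0$ are $O(\pi Nd^{-8})=O(m)$. Thus $u_0\preceq m$.

Consider the partner terms in the last sum of (5). Each pair of partners has a restless member, and their levels differ by at most 1. By (D3), (T1) and (D2), these terms contribute at most
$$C\eta\gamma d\sum_{v\text{ restless}}2^{-\ell(v)}\preceq\eta\gamma\pi N\le L\mu.$$
For the last inequality, the middle expression is at most $Lm\sqrt d$ when $pm\le1$, and at most $L\sqrt{mN}$ when $pm\ge1$.

For the threatened vertices, condition on the numbers $d_z$ and on the pairs inside $Z$. The sets $\Gamma(z)\cap V$ are then independent uniform subsets of given sizes, so (T1) applies. By (D2), the contribution is at most
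$$\sum_z\ \sum_{c\in\Gamma(z)\cap V:\ \ell(c)\ge\ell(z)-1}d\,4^{-\ell(c)}\ \preceq\ \sum_z\frac{d_z}N\sum_{i\ge\ell(z)-1}d\,4^{-i}\,\frac{2^i}p=O(\Psi).$$

It remains to bound $\Psi$. We have $\Psi\le\sum_z2d_z/h(d_z)+\sum_{z\text{ wild}}d_z$. The wildness of $z$ is independent of $d_z$, so the second sum has second moment $O(m^2)$. The terms of the first sum are independent. Since $d_z$ is dominated by $1+\mathrm{Bin}(N-1,p)$ and $h(x+1)\ge h(x)/2$, we have $\Pr[h(d_z)\le y]\le2y/d$. The event $d_z>2d$ contributes only $O(1)$ to either moment. Each term therefore has mean $O(\log d)$ and second moment $O(d)$.

Hence $\Psi\preceq m$. Since $m\le\mu$, inequality (5) gives $|A|\preceq\mu$. □

## 4 The On-line Algorithms

Theorem 3.2 allows about $\sqrt d$ flips per update. If every flip informs all its neighbors, the resulting bound is about $d^{3/2}$. To do better, we let a vertex inform a neighbor once and then stay silent until that neighbor has used the information.

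### 4.1 The lazy and eager algorithms

Besides its type, degree, arrival time and adjacency list, each vertex $v$ has the following data.

| Field | Contents |
|---|---|
| $v.witness$ | for a satellite, an adjacent center that precedes it |
| $v.clients$ | for a center, the list of satellites whose witness it is |
| $v.centers$ | a balanced search tree of adjacent centers, ordered by $\prec$ |

Each edge is represented by two arcs. An arc $u\to v$ is either *fresh* and listed at $u$, or *stale* and listed at $v$. The tree $v.centers$ contains exactly the centers $u$ for which $u\to v$ is fresh. All lists are doubly linked, with cross pointers.

To *invalidate* $u$ is to make all fresh arcs out of $u$ stale. We do this just before $u$ changes type, and just before its degree changes if it is a center. Thus no key changes while it is in a tree. To *query* $v$ is to make all stale arcs into $v$ fresh. After a query, $v.centers$ is complete. Figure 1 gives the update procedure.

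```
UPDATE(z)
 1  insert or delete z and its edges, and adjust the degrees
    (a new vertex is a satellite, and new arcs are stale)
 2  if z is new, put z in the priority queue Q
 3  forall satellites v that are in Γ(z) or are clients of a center in Γ(z)
 4     if v.witness is deleted or does not precede v, put v in Q
 5  while Q is not empty
 6     extract the first vertex v of Q, and query v
 7     if v.centers has a first element c, and c precedes v
 8        v.witness ← c
 9     else
10        make v a center
11        forall c in v.centers
12           make c a satellite, and put c and its clients in Q
```

Figure 1: The update procedure. A vertex that enters $Q$ loses its witness, and $Q$ holds no duplicates.

This is the *lazy algorithm*. The *eager algorithm* is the same, except that it makes each stale arc fresh as soon as the change that created or invalidated it is complete. Like the algorithm of [1], the eager algorithm keeps all lists of adjacent centers up to date. The lazy algorithm completes such a list only when it is needed.

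### 4.2 Correctness of the algorithms

**Theorem 4.1** *On every graph, both algorithms maintain $\mathcal C(G)$. In one update each vertex is queried at most once, only flips change type, and they do so once. Each witness assigned in line 8 is the leader in the new graph.*

**Proof:** At the start of each iteration, the centers are independent and every satellite outside $Q$ has a valid witness. When $Q$ is empty, these properties characterize $\mathcal C(G)$.

Every vertex demoted or enqueued while $v$ is processed comes after $v$. Vertices are therefore extracted in strictly increasing order. When $v$ is extracted, the types of all preceding vertices are final, so line 8 assigns the leader. A promoted vertex is never demoted in the same update. A demoted vertex thus keeps a preceding adjacent center and is never promoted again. □

We note a consequence. Suppose that $v$ is queried in update $\tau$ and next in update $\tau'$. Let $w$ be its leader after $\tau$. In update $\tau'$, the vertex $w$ is deleted, demoted, or overtaken by $v$. Hence:

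**(Q)** The leader of $v$ changes in some update of $(\tau,\tau']$, and $v\in A(I)$ for every window $I$ containing both updates.

### 4.3 Expected running time of the algorithms

We count *operations*, each consisting of constant work and a constant number of accesses to search trees or to $Q$. We first check that they cost only a factor of $\log d$.

**Lemma 4.2** *If an update of either algorithm performs $\omega\ge1$ operations, then its expected time is $O(\log d)\cdot\mathrm E\omega$.*

**Proof:** Let $W$ be the number of vertices within distance 2 of $F\cup\{z\}$, plus the sum of their degrees. Then $\omega=O(W)$, and every tree or queue accessed has size at most $W$. Fact 2.5 gives $W=O((1+\Lambda_z)^3(|F|+1))$.

Let $G^+$ have $N$ vertices. We have $\mathrm E|F|^2\le d^{O(1)}$, by Theorem 3.2 if $p\le N^{-1/3}$, and because $N\le d^{3/2}$ otherwise. Fact 2.2 and Hölder's inequality give $\mathrm EW^{3/2}\le d^{O(1)}$. For a large constant $C$, the outcomes with $W>d^C$ therefore contribute $O(1)$ to $\mathrm E[W\log W]$. In the remaining outcomes each operation takes time $O(\log d)$. □

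**Theorem 4.3** *In the model of Section 2.1, every update of the eager algorithm takes expected time*
$$\big(d+\min\{d^{3/2},\,n/\sqrt d\}\big)\log^{O(1)}d.$$

**Proof:** Lines 1–4 use $O(B)$ operations, and the loop uses $O(B+\deg(F))$. Lemma 2.6 bounds $\mathrm EB$. By Fact 2.5, $\deg(F)\le\Lambda_z(2|F|+1)$. Fact 2.2, Cauchy–Schwarz and the bound $\mathrm E|F|^2\le d^{O(1)}$ handle large values of $\Lambda_z$.

Specifically, let $G^+$ have $N\le n$ vertices and put $d'=\max\{3,Np\}$. Applying these estimates with $N$ in place of $n$ gives $\mathrm E\deg(F)=O(d'(1+\mathrm E|F|))$. By Theorems 3.1 and 3.2,
$$\mathrm E\deg(F)\le L\big(d'+\min\{(Np)^{3/2},\sqrt{N/p}\}\big).\tag{6}$$
The right side increases with $N$. Lemma 4.2 completes the proof. □

We now come to our main result. An arc is invalidated and refreshed repeatedly only if both of its ends are disturbed repeatedly, and the disturbed vertices span few edges.

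**Theorem 4.4** *In the model of Section 2.1, the lazy algorithm processes the first $T$ updates in expected time $T\,d\log^{O(1)}d$, for every $T$ and every $p\le1-\delta$.*

**Proof:** By Lemma 4.2, it suffices to bound the expected number of operations by $TLd$. We charge the refreshing of an arc to its creation or to the event that last made it stale. An update is then charged $O(B+\deg(F))$ operations. If $p>n^{-1/3}$, then $\sqrt{n/p}\le d$, and (6) finishes the proof. So assume that $p\le n^{-1/3}$.

Lines 1–4 cost $O(B)$ operations per update, including invalidations due to changes of degree. We must still count the queries, which also pay for the work on $Q$, and the arcs made stale by changes of type.

Let $D_\tau$ consist of the updated vertex $z$ and the vertices whose leader changes in update $\tau$. If $v\in D_\tau\setminus A(\{\tau\})$, then two anchors adjacent to $v$ have exchanged places, so one of them is adjacent to $z$. Thus $|D_\tau|\le|A(\{\tau\})|+B$. Theorem 3.2 and Lemma 2.6 give
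$$\mathrm E|D_\tau|\le Ld,\qquad\mathrm E|D_\tau|^2\le Ld^4.\tag{7}$$
By (Q), the number of queries is at most $\sum_\tau|D_\tau|$, as required.

Now fix an arc $u\to v$, and list the updates in which a change of type of $u$ makes it stale. Group them into disjoint consecutive triples. At most two are left over, and we charge them to the creation of the arc. The *span* of a triple is the interval from its first update to its last. The spans belonging to one arc are disjoint.

During a span, $u$ flips and $v$ is queried at least twice. By (Q), both vertices change leader during the span, and both belong to $A(I)$ for every window $I$ containing it.

Let $m_0$ and $m_1$ be the largest powers of 2 not exceeding $\max\{1,n/d^4\}$ and $n$, respectively. For a power of two $m$, a *dyadic window of length $m$* consists of the updates $jm+1,\dots,(j+1)m$ for some $j$, truncated at $T$. A window of length at most $n$ involves at most $2n$ vertices, so Fact 2.3 applies to it. It contains $O(n^3)$ triples, so the failure of that fact contributes $O(1)$ in expectation. We divide the triples into three groups.

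*The span lies in no dyadic window of length $m_1$.* It then crosses one of at most $T/m_1$ boundaries between such windows. Each arc present at a boundary accounts for at most one such triple there. The expected total is $O(ndT/m_1)=O(Td)$.

*The smallest dyadic window $I$ containing the span has length $m$, with $m_0<m\le m_1$.* The span crosses the midpoint of $I$, so each arc has at most one such triple in $I$. Both ends of the arc lie in $A(I)$. By Fact 2.3 and Theorem 3.2, the expected number of these triples is at most
$$L(p\mu^2+pd\mu+\mu)\le L\big(pmn+pd\cdot m\sqrt d+m\sqrt d\big)\le Lmd,$$
since $p\sqrt d=O(1)$. At most $2T/m$ windows of length $m$ have their midpoint before $T$. There are $O(\log d)$ lengths, so the expected total is at most $TLd$.

*The span lies in a dyadic window $I$ of length $m_0$.* This requires $m_0>1$, so $|I|\le n/d^4$. Let $g_v$ be the number of updates $\tau\in I$ with $v\in D_\tau$. Put $g=\sum_vg_v$ and $W_r=\{v:g_v\ge r\}$. An arc $u\to v$ has at most $\min\{g_u,g_v\}$ triples in $I$. The sum of these minima is twice the sum, over $r\ge1$, of the number of edges spanned by $W_r$. By Fact 2.3 it is $O(pg^2+g\log d)$. By (7), its expectation is at most $L(p|I|^2d^4+|I|d)\le Ld|I|$. Summing over $I$ gives $TLd$. □

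### 4.4 An optimal algorithm for dense graphs

For large $p$, the sorted list of centers changes so rarely that we can afford to recompute it. The *rebuilding algorithm* stores this list, the vertices in order of arrival, and the types and adjacency lists. It also stores the leader of each satellite and the corresponding client lists. After adjusting the degrees, it makes three checks.

1. A deleted $z$ was a satellite. An inserted $z$ has a preceding adjacent center, and the first such center becomes its leader.
2. Each center adjacent to $z$ is still in order with its two neighbors in the sorted list.
3. Each satellite adjacent to $z$, and each client of a center adjacent to $z$, still follows its leader.

The checks all succeed exactly when the sorted list of centers is unchanged, and the stored data are then correct. If a check fails, the algorithm sorts the vertices by a stable bucket sort and repeats the greedy scan.

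**Theorem 4.5** *In the model of Section 2.1, with $n^{-1/6}\le p\le1-\delta$, every update of the rebuilding algorithm takes expected time $O(np)$.*

**Proof:** Let $G^+$ have $N\le n$ vertices. If the list is unchanged, the time is $O(1+\deg z)$ plus the number of clients, in $G^-$, of centers adjacent to $z$. Since $\Gamma(z)$ is independent of $G^-$, this has expectation $O(1+Np)$.

Otherwise the time is $O(N+\deg(\mathcal C))$ for the new cover $\mathcal C$, because the scan reads only the adjacency lists of centers. Except with probability $O(N^{-10})$, there are $O(\min\{N,\log(N)/p\})$ centers and all degrees are $O(Np+\log N)$. The time is then $O(N\log N)$, and it is always $O(N^2)$.

By Theorem 3.1, the list changes with probability at most $L/(p\sqrt{Np})$. This bound is trivial when $p<N^{-1/3}$. Rebuilding therefore takes expected time at most $L\sqrt n\,p^{-3/2}\le Ln^{3/4}$, while $np\ge n^{5/6}$. □

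Theorems 4.3 and 4.5 give the following. The first corollary removes the factor $\log^2n$ from Corollaries 4.4 and 4.5 of [1]. The second attains the linear total time suggested by the experiments there.

**Corollary 4.6** *For constant $0<p<1$, the rebuilding algorithm inserts the $n$ vertices of $G_{n,p}$ and then deletes them, in any fixed orders, in total expected time $\Theta(n^2)$.*

**Corollary 4.7** *For $p=O(1/n)$, the eager algorithm performs the same updates in expected time $O(1)$ each, and $\Theta(n)$ in total.*

For $p<n^{-1/6}$, the bound of Theorem 4.3 is at most $n^{5/6}\log^{O(1)}n$. Thus, for every $p\le1-\delta$, the eager or the rebuilding algorithm improves on the bound of [1] even without amortization.

## 5 Conclusion

We analyzed the maintenance of exact star covers of random graphs, for a fixed update sequence and $p$ bounded away from 1. The expected amortized cost of an update is $d\log^{O(1)}d$. When $p=O(1/n)$ or $p\ge n^{-1/6}$, every update can be performed in the optimal expected time $O(d)$.

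Between these two ranges, our near-optimal bound is in general amortized, and we have not optimized its logarithmic factor. We leave open whether expected time $O(d)$ per update is possible at all densities. It would also be useful to extend the stability theorem to random graphs with geometric or topical structure, which are closer to the similarity graphs of real collections.
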